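\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Complexity of Compressed Zeroth-Order Convex Optimization over Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much compression and network distance together slow down stochastic convex optimization with two function evaluations per iteration. Let $n$ agents on a known graph of diameter at most $D<n$ minimize an average of $1$-Lipschitz convex losses over the unit ball of $\R^d$, through a compressor with relative-error parameter $\omega$. If the accuracy $\eps$ is small and $d$ exceeds $\eps^{-4}$ by a polylogarithmic factor, then the optimal worst-case number of iterations is, up to logarithmic factors,
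\[
\frac{d}{n\eps^2}+\frac D\omega\min\Big\{\frac1{\eps^2},\ \sqrt{\frac L\eps},\ \frac1\eps\Big(1+\frac{d\omega}{D^2}\Big)^{1/4}\Big\}.
\]
Here $L\in[1,\infty]$ is the smoothness of the expected losses, and $L=\infty$ is the nonsmooth case. The upper bound holds in every dimension, on every connected graph and for every compressor in the class. It comes from a smoothing that the agents sample jointly at all distance scales. The lower bound applies to all randomized algorithms. It uses a particular family of graphs and a compressor that erases messages at random.
\end{abstract}

\section{Introduction}
Many tasks in learning, estimation and control ask a network of agents to minimize the average of their private expected losses \cite{ram}. For nonsmooth convex losses, accuracy $\eps$ requires information to cross the network on the order of $1/\eps$ times \cite{arjevani,scaman}. Communication sliding attains this order, but the number of samples that each agent uses does not fall as the network grows \cite{llz}.

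Zeroth-order (ZO) methods apply when only loss values can be observed. With two evaluations per sample, order $d/\eps^2$ queries are necessary and sufficient in dimension $d$ \cite{duchi,shamir}; see \cite{zhang} for exact values. The best that $n$ agents can hope for is therefore $d/(n\eps^2)$ iterations, which is called linear speedup. Mini-batching achieves it with $\eps^{-2}$ rounds of global averaging, and randomized smoothing achieves it with $d^{1/4}/\eps$ rounds \cite{dbw,scaman,alashqar}. If the queries within a round are non-adaptive, then $\eps^{-2}$ rounds are needed once $d$ exceeds roughly $\eps^{-4}$ \cite{nemirovski,bubeck}. Agents that wait for messages can, however, keep querying adaptively. The value of such local work was determined in \cite{wbss} for smooth first-order problems with a server.

Compression lengthens this wait. It is usually described by a parameter $\omega\in(0,1]$ that bounds the relative error of a message \cite{choco,huang}. For nonsmooth first-order problems with a server, $1/(\omega\eps^2)$ iterations are necessary for zero-respecting methods \cite{islamov} and are sufficient under constraints \cite{yang2}. Hua, Liu, Hong and Ren \cite{hua} combined two-point feedback, constraints, a network and general compressors, and studied the trade-off between compression and convergence. Their stated bound corresponds to $\mathcal O(d^4/(\omega^4\eps^2))$ iterations on a fixed network. The regret bound of \cite{yang1} corresponds to $\widetilde{\mathcal O}(d^2/(\omega\delta^2\eps^2))$ iterations, where $\delta$ is the spectral gap. The lower bounds of \cite{yang1} concern adversarial losses.

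These results leave open how the costs of ZO feedback, compression and distance combine. This paper answers the question in high dimension, for both the smooth and the nonsmooth problem of \cite{hua}. The contributions are the following.
\begin{enumerate}
\item We give a multiscale algorithm that works on every known connected graph and queries only feasible points. For nonsmooth losses on a ball and diameter $D$, it needs
\begin{equation}\label{headline}
\widetilde{\mathcal O}\Big(\frac d{n\eps^2}+\frac D{\omega\eps}+\frac{d^{1/4}D^{1/2}}{\omega^{3/4}\eps}\Big)
\end{equation}
iterations (Theorem~\ref{thm:up}). The last term is smaller by a factor $(D^2/\omega)^{1/4}$ than the one given by randomized smoothing with repeated compression.
\item We prove a matching lower bound for the worst graph and compressor, when $d$ exceeds $\eps^{-4}$ by a polylogarithmic factor (Theorem~\ref{thm:low}). It makes no span or zero-respecting assumption. Together with the mini-batch bounds, \eqref{headline} is thus optimal up to logarithms.
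\item In the same regime we find the strongest compression that preserves linear speedup (Corollary~\ref{cor}). We also show that methods which alternate local work with network-wide synchronization can lose a factor $D^{1/4}$ (Remark~\ref{rem:periodic}).
\end{enumerate}

Several ingredients come from earlier work. With a single scale, our smoothing is the local entropy of \cite{chaudhari}. The local sampler follows \cite{lst,gopi}. Coupling local copies by Gaussian terms is used in split Gibbs sampling \cite{vono}, and updating several scales is the idea of multigrid Monte Carlo \cite{goodman}. Our main hard instance shields Nemirovski's function \cite{nemirovski} behind a wall, as in \cite{bubeck}. The new elements are a Gaussian tree that mixes in about the time one message needs to cross it, and a wall that withstands adaptive queries.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The variance of a random vector is the trace of its covariance. A function is $L$-smooth if its gradient is $L$-Lipschitz. TV denotes total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. With $\varrho$ as in Assumption~\ref{a:set}, put
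\[
\ell=\ln\frac{3nd}{\omega\eps\varrho}.
\]
A tilde hides powers of $\ell$. A quantity is \emph{negligible} if, for any fixed $A$, it can be made at most $e^{-A\ell}$ by changing the constants of the construction by factors polynomial in $A$. A sum of $e^{\mathcal O(\ell)}$ negligible quantities is negligible.

\section{Problem Formulation and Preliminaries}
\subsection{Stochastic Constrained Optimization over a Network}
The agents $1,\dots,n$ seek to solve
\begin{equation}\label{problem}
\min_{x\in\Omega}f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E\,F_i(x,\xi_i).
\end{equation}
We normalize the radius of $\Omega$ and the Lipschitz constant to one.

\begin{assum}\label{a:graph}
The agents are the vertices of a connected undirected graph of diameter at most $D$, where $1\le D<n$.
\end{assum}
\begin{assum}\label{a:set}
$\Omega$ is closed and convex, and $\varrho\mathbb B\subseteq\Omega\subseteq\mathbb B$ for some $\varrho\in(0,1]$.
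\end{assum}
\begin{assum}\label{a:loss}
Each $F_i(\cdot,\xi_i)$ is convex and $1$-Lipschitz on $\Omega$. Each $f_i$ is $L$-smooth on $\Omega$, where $L\in[1,\infty]$ and $L=\infty$ imposes no condition.
\end{assum}

In one \emph{iteration}, each agent $i$ makes one \emph{query}: it chooses $x,x'\in\Omega$ and observes $F_i(x,\xi_i)$ and $F_i(x',\xi_i)$ for a fresh independent sample. It then chooses one vector $z\in\R^d$ and sends $\mathcal C(z)$ to its neighbors. These choices may be arbitrary randomized functions of what the agent has seen. The graph, the set $\Omega$ and the parameters are known. An algorithm has \emph{accuracy} $\eps$ if agent $1$ returns $\hat x\in\Omega$ with $\E f(\hat x)-\min_\Omega f\le\eps$ on every instance.

For the analysis of the algorithm, we extend $F_i(\cdot,\xi_i)$ to $\R^d$ by $x\mapsto\min_{y\in\Omega}\{F_i(y,\xi_i)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz.

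\subsection{Compression Operators}
\begin{assum}\label{a:comp}
There are $r>0$ and $\omega\in(0,1]$ such that, conditionally on the past, $\E\|\mathcal C(z)/r-z\|^2\le(1-\omega)\|z\|^2$ for every $z\in\R^d$.
\end{assum}

This is the condition of \cite{hua}, imposed on all of $\R^d$. It covers Top-$k$, Rand-$k$ and the norm-sign compressor.

\begin{exmp}[Erasure compressor \cite{choco}]\label{ex:erase}
In each iteration one coin is tossed for the whole network, and it succeeds with probability $\omega$. On success $\mathcal C(z)=z$, and otherwise $\mathcal C(z)=0$. Assumption~\ref{a:comp} holds with $r=1$. Erasures were used for online lower bounds in \cite{yang1,yang2}.
\end{exmp}

We transmit vectors by repeated compression \cite{huang}. To send $z$, start from $\hat z=0$, and repeatedly send $q=\mathcal C(z-\hat z)$ and add $q/r$ to $\hat z$. After $I$ iterations, $\E\|\hat z-z\|^2\le e^{-\omega I}\|z\|^2$. On a rooted subtree of depth $h\le n$, a broadcast from the root or a sum towards the root takes $h$ such stages. By Minkowski's inequality, its $L^2$ error is at most $(1+e^{-\omega I/2})^h-1$ times the sum of the norms of the inputs. For inputs of norm $e^{\mathcal O(\ell)}$, either operation therefore has negligible error after $\mathcal O(h\ell/\omega)$ iterations. Vertex-disjoint trees can work at the same time.

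\subsection{Multiscale Gradient Estimation}
Let $M=\min\{\omega^{-1/2},d^{1/2}\}$, and let $J\ge0$ be the largest integer with $4^J\le\min\{D,\sqrt d/M\}$. Then
\begin{equation}\label{MJ}
\tfrac14\min\{D/\sqrt\omega,\sqrt d\}\le M4^J\le\sqrt d,\qquad M^24^J\le D/\omega,\qquad M^2=1/\omega\ \text{ if }J\ge1.
\end{equation}

Let $\mathcal V_0$ be the set of all agents. For $1\le j\le J$, let $\mathcal V_j$ be a maximal subset of $\mathcal V_{j-1}$ whose members are at pairwise distance at least $4^j$. A breadth-first forest grown from $\mathcal V_j$ attaches each member of $\mathcal V_{j-1}$ to a nearest member of $\mathcal V_j$, at depth less than $4^j$. Following these attachments gives each agent an ancestor in every $\mathcal V_j$. The agents with the same ancestor in $\mathcal V_j$ form a \emph{cluster} of level $j$, and that ancestor is its \emph{leader}. Clusters of different levels are regarded as distinct. For a cluster $S$ of level $j$, put $a_S=|S|/4^j$. If $j<J$, let $S^+$ be the cluster of level $j+1$ that contains $S$.

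\begin{lem}\label{lem:cluster}
Every cluster satisfies $a_S\ge1/6$.
\end{lem}
\begin{IEEEproof}
At level $0$ we have $a_S=1$. Let $j\ge1$, and let agent $i$ be within distance $4^j/6$ of $p\in\mathcal V_j$. The ancestor of $i$ in $\mathcal V_{j-1}$ is at distance less than $4^j/3$ from $i$, hence less than $4^j/2$ from $p$. So $p$ is its unique nearest member of $\mathcal V_j$, and $i$ belongs to the cluster of $p$. There are at least $4^j/6$ such agents, because the graph is connected and $4^j<n$.
\end{IEEEproof}

Fix $\sigma>0$, and put $\beta=M/\sigma$ and $\lambda=1/(\sigma M4^J)$. Let $\zeta_S\sim\N(0,\sigma^2\I/a_S)$ be independent over all clusters. We define
\begin{equation}\label{smoothing}
f^\sigma(x)=-\frac1{\beta n}\ln\E\exp\Big(-\beta\sum_{i=1}^nf_i\Big(x+\sum_{S\ni i}\zeta_S\Big)\Big).
\end{equation}
The associated Gibbs measure has one vector $w_S$ for each cluster:
\begin{equation}\label{gibbs}
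\pi_x(w)\propto\exp\Big(-\beta\sum_{i=1}^nf_i(w_i)-\sum_S\frac{a_S}{2\sigma^2}\|w_S-w_{S^+}\|^2\Big).
\end{equation}
Here $w_i$ belongs to the level-$0$ cluster $\{i\}$, and $w_{S^+}$ means $x$ when $S$ has level $J$. The two descriptions are related by $\zeta_S=w_S-w_{S^+}$. Let $\bar w=\sum_S|S|w_S/n$, where the sum runs over level $J$.

\begin{lem}\label{lem:smooth}
Let $x\in\R^d$ and $w\sim\pi_x$.

1) $f^\sigma$ is convex, $1$-Lipschitz and $\lambda$-smooth.

2) $|f^\sigma(x)-f(x)|\le\nu:=\sigma\sqrt{6(J+1)d}$.

3) $\lambda(x-\bar w)$ has mean $\nabla f^\sigma(x)$ and variance at most $d/(nM^24^J)$.

4) $\|w_S-x\|_{L^p}\le C(J+1)\sigma\sqrt{dp}$ for every $S$ and every $p\ge2$.
\end{lem}

The proof is in Appendix A. Ordinary Gaussian smoothing of width $\sigma$ gives smoothness of order $1/\sigma$. The function $f^\sigma$ improves this by the factor $M4^J$, at nearly the same approximation error.

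\section{A Multiscale Zeroth-Order Algorithm with Compressed Communication}
We sample $\pi_x$ by redrawing one level at a time. Given the other levels, the variables of one level are independent. At level $0$ their laws are
\begin{equation}\label{leaf}
w_i\sim\pi_{i,y}(z)\propto\exp\Big(-\beta f_i(z)-\frac{\|z-y\|^2}{2\sigma^2}\Big),\qquad y=w_{\{i\}^+}.
\end{equation}
At a level $j\ge1$, the weights $a_{S'}$ of the children of $S$ add up to $4a_S$, so
\begin{equation}\label{inner}
w_S\sim\N\Big(\frac15w_{S^+}+\frac45\sum_{S':\,S'^+=S}\frac{|S'|}{|S|}w_{S'},\ \frac{\sigma^2}{5a_S}\I\Big).
\end{equation}
Step \eqref{leaf} uses only queries, and step \eqref{inner} uses only communication. Level $j$ communicates over distance $4^j$, so Algorithm~\ref{alg} updates it once every $4^j$ sweeps. All levels above $0$ then have the same total cost. We will show that $\widetilde{\mathcal O}(4^J)$ sweeps suffice despite these rare updates.

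\begin{algorithm}[ht]
\caption{Multiscale gradient estimator}\label{alg}
\textbf{Input:} a point $x\in(1-\eps)\Omega$ held by agent $1$, a width $\sigma$, and a budget $\tau\ge D/\omega$\;
Broadcast $x$ along a breadth-first tree\;
\For{each of $\lceil\tau/(M^24^J)\rceil$ independent runs}{
Set $w_S=x$ for every cluster $S$\;
\For{sweep $t=1,\dots,\lceil C\ell(J+1)4^J\rceil$}{
Each agent $i$ redraws $w_i$ from \eqref{leaf}, using Lemma~\ref{lem:leaf}\;
\For{$j=1,\dots,J$ such that $4^j$ divides $t$}{
Each level-$j$ leader collects the sum in \eqref{inner} along the forest of $\mathcal V_j$, redraws $w_S$, and sends it to the leaders of the children of $S$\;}}}
Agent $1$ collects the average $\bar w_{\rm av}$ of the final values of $\bar w$ over the runs\;
\textbf{Return} $\lambda(x-\bar w_{\rm av})+Z$, where $Z\sim\N(0,\eps^2\I/d)$\;
\end{algorithm}

If a draw in \eqref{leaf} would exceed its query budget or query a point outside $\Omega$, the agent abandons it and keeps its old value. The algorithm thus has a fixed running time and makes only feasible queries. It needs no shared randomness. The term $Z$ lets us express all small errors in TV.

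Agent $1$ passes these estimates to Lan's accelerated stochastic approximation method on $X=(1-\eps)\Omega$. We use the following guarantee \cite{lan}. Suppose that the objective is the sum of a convex $\Lambda$-smooth function and a convex $G$-Lipschitz function, and that the gradient estimates are unbiased with variance at most $s^2$. Then the method stays in $X\subseteq\mathbb B$, and its expected error after $N$ estimates is at most
\begin{equation}\label{lan}
C\big(\Lambda/N^2+(G+s)/\sqrt N\big).
\end{equation}

\section{Main Results}
Both bounds are expressed through
\begin{equation}\label{Tstar}
T_*=\frac d{n\eps^2}+\frac D\omega\min\Big\{\frac1{\eps^2},\ \sqrt{\frac L\eps},\ \frac1{\eps\sqrt\varrho}\Big(1+\frac{d\omega}{D^2}\Big)^{1/4}\Big\}.
\end{equation}

\subsection{Convergence analysis for smooth and nonsmooth functions}
\begin{thm}\label{thm:up}
Under Assumptions \ref{a:graph}--\ref{a:comp}, for every $d\ge1$ and $\eps\in(0,1/2]$, accuracy $\eps$ is attained in $\mathcal O(\ell^6T_*)$ iterations.
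\end{thm}

The theorem rests on the next lemma, which is proved in Appendix B.

\begin{lem}\label{lem:oracle}
Let $e^{-\mathcal O(\ell)}\le\sigma\le\sigma_0:=c\eps\varrho/(\ell^2\sqrt d)$. Algorithm~\ref{alg} takes $\mathcal O(\ell^5\tau)$ iterations. Its output is within negligible TV distance of $g+Z$, where $g$ is independent of $Z$ and has mean $\nabla f^\sigma(x)$ and variance at most $d/(n\tau)$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
Let $\lambda_0$ be the value of $\lambda$ at $\sigma=\sigma_0$. By \eqref{MJ}, $\lambda_0\le C\ell^2(1+\sqrt{d\omega}/D)/(\eps\varrho)$. Choose
\[
N=\Big\lceil\min\big\{\eps^{-2},\sqrt{L/\eps},\sqrt{\lambda_0/\eps}\big\}\Big\rceil,\qquad\tau=\frac D\omega+\frac d{nN\eps^2}.
\]
The total number of iterations is $\mathcal O(\ell^5N\tau)=\mathcal O(\ell^6T_*)$. The variance $s^2$ of $g+Z$ is at most $d/(n\tau)+\eps^2\le2N\eps^2$. Since $f$ varies by at most $2$ on $\Omega$, replacing every estimate by $g+Z$ changes the expected error negligibly.

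Suppose that the first or the third term attains the minimum. Take $\sigma=\sigma_0$, and apply \eqref{lan} to $f^\sigma$ with $(\Lambda,G)=(0,1)$ or $(\lambda_0,0)$, respectively. The error for $f^\sigma$ on $X$ is $\mathcal O(\eps)$. Since $\nu\le\eps$, the same holds for $f$.

Otherwise $L\le\eps^{-3}$. The ball of radius $\eps\varrho$ around any $x\in X$ lies in $\Omega$. For a unit vector $u$ and $0<t\le\eps\varrho$, Lemma~\ref{lem:smooth} therefore gives
\[
t\ip{\nabla f^\sigma(x)}u\le f(x+tu)-f(x)+2\nu\le t\ip{\nabla f(x)}u+Lt^2/2+2\nu.
\]
Choose $\sigma=e^{-\mathcal O(\ell)}\le\sigma_0$ so that $\sqrt\nu\le\eps\varrho$ and $(L+2)\sqrt\nu\le\eps^2/(N\sqrt d)$. Taking $t=\sqrt\nu$ yields $\|\nabla f^\sigma(x)-\nabla f(x)\|\le\eps^2/(N\sqrt d)$. A shift of this size changes the law of $Z$ by at most $\eps/N$ in TV. At an additional cost of $\mathcal O(\eps)$, we may thus treat the estimates as unbiased for $\nabla f$. Now \eqref{lan} with $(\Lambda,G)=(L,0)$ gives error $\mathcal O(\eps)$ on $X$.

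Finally, $\min_Xf\le\min_\Omega f+\eps$. Dividing $\eps$ by a constant completes the proof.
\end{IEEEproof}

\subsection{A lower bound for all algorithms}
\begin{thm}\label{thm:low}
There are constants $c,\eps_0>0$ with the following property. Let $\Omega=\mathbb B$, $\varrho=1$, $1\le D<n$, $\omega\in(0,1]$, $L\in[1,\infty]$, $\eps\le\eps_0$ and $d\ge\ell^3\eps^{-4}$. Then there is a graph satisfying Assumption~\ref{a:graph} on which, with the compressor of Example~\ref{ex:erase}, every algorithm with accuracy $\eps$ under Assumption~\ref{a:loss} needs at least $cT_*/\ell$ iterations.
\end{thm}

We reduce the network to a simpler model. An \emph{epoch method} has $m$ groups, each with one stochastic loss on $\mathbb B$. In each epoch, each group makes at most $K$ queries. A query may depend on the randomness of the method, on all answers from earlier epochs, and on the group's own earlier answers in the current epoch. The output may depend on everything. The objective is the average of the $m$ expected losses.

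\begin{lem}\label{lem:epoch}
Let $\eps\le\eps_0$ and $d\ge\ell^3\eps^{-4}$. Let $m$ be even and $m,K\le e^{3\ell}$. There are an integer
\[
k\ge\max\Big\{4,\ \frac c\ell\min\Big\{\frac1{\eps^2},\sqrt{\frac L\eps},\frac1\eps\Big(1+\frac dK\Big)^{1/4}\Big\}\Big\}
\]
and a distribution on losses satisfying Assumption~\ref{a:loss} such that every epoch method with fewer than $k$ epochs has error at least $8\eps$ with probability at least $0.9$.
\end{lem}

The proof is in Appendix D. It uses the following bound on what noisy measurements reveal about a direction, which is proved in Appendix C.

\begin{lem}\label{lem:info}
Let $v$ be uniform on the unit sphere of a subspace $E$ of dimension at least $d/2\ge2$. A procedure observes $Y_s=h_s(v)+\chi_s$ for $s=1,\dots,Q$, where the $\chi_s\sim\N(0,1/d)$ are fresh and independent. Each $h_s:E\to\R$ is $\Lambda$-Lipschitz and is determined by $Y_1,\dots,Y_{s-1}$ and independent randomness. Then every unit vector $u\in E$ computed by the procedure satisfies, for even $p\ge2$,
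\[
\|\ip vu\|_{L^p}\le Cp^{3/2}(1+\Lambda\sqrt Q)/\sqrt d.
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
Consider an algorithm with $T$ iterations. We bound $T$ from below by each term of \eqref{Tstar}. In both cases it suffices to find a random instance with expected error above $\eps$.

The first term is the bound of \cite{duchi}, which we rederive for our class. Let $v$ be a uniform unit vector, and give all agents the loss $\ip{\eta-12\eps v}x/3$, where $\eta\sim\N(0,\I/d)$ is conditioned on $\|\eta\|\le2$. Suppose that $T\le cd/(n\eps^2)$. Removing the conditioning changes the run with probability at most $nTe^{-d/2}\le1/8$. Each query is then determined by two measurements with $\Lambda=12\eps$. Lemma~\ref{lem:info} with $p=2$ bounds $\E|\ip v{\hat x}|$ by $1/4$ in the modified run, and hence by $1/2$ in the true run. The expected error $4\eps(1-\E\ip v{\hat x})$ is at least $2\eps$.

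For the second term, put $h=\lfloor(D+3)/4\rfloor$ and $m=2\lfloor n/(4h-2)\rfloor\ge2$. Take $m$ disjoint paths with $2h-1$ vertices each. Form a clique from one endpoint of each path and all remaining vertices. The diameter is at most $4h-3\le D$. On each path, the $h$ vertices farthest from the clique form a group. Different groups are at distance at least $h$, and the groups contain $mh\ge n/4$ agents. Give every member of a group that group's loss from Lemma~\ref{lem:epoch}, with $K=h\lceil h/\omega\rceil\le2D^2/\omega$. Give all other agents the zero loss.

Condition on the coins of the compressor. End an epoch as soon as it contains $h$ successful iterations or $\lceil h/\omega\rceil$ iterations in all. Each query is preceded by at most $h-1$ successful transmissions in its epoch, so it cannot depend on another group's answers from that epoch. The algorithm is therefore an epoch method. With probability at least $0.9$ there are at most $10\omega T$ successes, and then at most $11\omega T/h+1$ epochs. If $T\le hk/(22\omega)$, this number is less than $k$. The expected error in \eqref{problem} is then at least $0.81\cdot8\eps/4>\eps$. Since $h\ge cD$ and $d/K\ge d\omega/(2D^2)$, the theorem follows.
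\end{IEEEproof}

\begin{rem}
The common coin is not needed when $D\ge C\ell$. Suppose that the agents toss independent coins, and use epochs of length $t=\lfloor h/(6\omega)\rfloor$. Information from a group leaves its path within an epoch only if $h$ specified agents succeed in order. This has probability at most $\binom th\omega^h\le2^{-h}$. A union bound over the groups and the first $k$ epochs gives the same conclusion.
\end{rem}

\subsection{The trade-off between compression and convergence}
\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:low}, the optimal number of iterations, in the worst case over graphs, compressors and losses, is $\widetilde\Theta(T_*)$. For $L=\infty$, linear speedup can be guaranteed if and only if, up to logarithmic factors,
\[
d\omega\ \ge\ \min\big\{nD,\ nD\eps+(n\eps)^{4/3}D^{2/3}\big\}.
\]
\end{corollary}
\begin{IEEEproof}
The first claim combines the two theorems. For the second, compare $d/(n\eps^2)$ with $D/(\omega\eps^2)$ and with the last two terms of \eqref{headline}.
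\end{IEEEproof}

The ratio $D^2/\omega$ in \eqref{Tstar} has a simple meaning. A message needs about $D/\omega$ iterations to travel distance $D$, and the $D$ agents along its route make about $D^2/\omega$ queries in that time. Algorithm~\ref{alg} obtains as much smoothing from these queries as one agent would obtain by making all of them in sequence.

\begin{rem}\label{rem:periodic}
Communication between synchronizations is necessary for this rate. Suppose that a method works in blocks of $\tau$ iterations, with $D/\omega\le\tau\le e^{3\ell}$, and that an agent's queries use other agents' answers only from earlier blocks. This covers arbitrary local steps followed by network-wide averaging. Apply Lemma~\ref{lem:epoch} with single agents as groups and $K=\tau$, giving one agent the zero loss if $n$ is odd. Under the conditions of Theorem~\ref{thm:low}, the method needs at least
\[
\frac{cD}{\ell\omega}\min\Big\{\frac1{\eps^2},\sqrt{\frac L\eps},\frac1\eps\Big(1+\frac{d\omega}D\Big)^{1/4}\Big\}
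\]
iterations. For example, take $L=\infty$, $d=\eps^{-5}$, $n=\eps^{-4}$ and $D=1/\omega=1/\eps$. Up to logarithms, the optimum is $\eps^{-7/2}$, while every such block method needs $\eps^{-15/4}$. The bounds for mini-batching and randomized smoothing are $\eps^{-4}$ and $\eps^{-17/4}$.
\end{rem}

\begin{rem}
Corollary~\ref{cor} also holds, with $D=\delta^{-1/2}<n$, for the class of graphs that have a symmetric doubly stochastic mixing matrix $\mathbf W$ with $\|\mathbf W-\mathbf{11}^{\mathsf T}/n\|_2\le1-\delta$. A Chebyshev polynomial in $\mathbf W$ of degree $\mathcal O(\delta^{-1/2}\ln n)$ is within $1/(2n)$ of $\mathbf{11}^{\mathsf T}/n$. It has no zero entry, so its degree bounds the diameter. Conversely, in the hard graph let $\mathbf L_p$ and $\mathbf L_c$ be the Laplacians of the paths and of the clique, let $q$ be the size of the clique, and take $\mathbf W=\I-(\mathbf L_p+\mathbf L_c/q)/4\succeq0$. If $\bar z$ is the mean of $z\in\R^n$ over the clique, Cauchy--Schwarz along the paths gives $\sum_i(z_i-\bar z)^2\le32h^2z^{\mathsf T}(\I-\mathbf W)z$. So the gap is at least $1/(32h^2)$. For $\delta>1/32$, use the complete graph. The last term of \eqref{headline} thus scales as $\delta^{-1/4}$.
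\end{rem}

\begin{rem}
The optimality statement is a worst-case one. Particular graphs and compressors may allow faster methods, and we count iterations and not bits. We do not determine the complexity for $d<\ell^3\eps^{-4}$.
\end{rem}

\section*{Appendix}
We use two standard facts about log-concave measures.

\noindent\textbf{Fact 1.} Marginals of log-concave functions are log-concave. If $V$ is $a$-strongly convex, the law proportional to $e^{-V}$ has covariance at most $\I/a$ \cite{bl}.

\noindent\textbf{Fact 2.} Let $V$ be $a$-strongly convex and let $U$ be $G$-Lipschitz. The laws proportional to $e^{-V}$ and $e^{-V-U}$ can be coupled at distance at most $G/a$ almost surely \cite{kmp}. Their TV distance is at most $G/\sqrt a$, by the logarithmic Sobolev and Pinsker inequalities.

In particular, consider a law proportional to $\exp(-U(z)-a\|z-y\|^2/2)$ with $U$ convex, and call $y$ its \emph{center}. Moving the center by $e$ moves a suitably coupled sample by at most $\|e\|$, and changes the law by at most $\sqrt a\|e\|$ in TV.

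\subsection*{A. Proof of Lemma~\ref{lem:smooth}}
Convexity follows from Fact 1, and the Lipschitz bound is immediate from \eqref{smoothing}. Up to a constant, $-\beta nf^\sigma(x)$ is the logarithm of the integral over $w$ of the right side of \eqref{gibbs}. There $x$ appears only in the terms of level $J$, and $\sum_Sa_S/(\beta n\sigma^2)=\lambda$ over that level. Expanding the squares shows that $\lambda\|x\|^2/2-f^\sigma(x)$ is a positive multiple of a log-Laplace transform, so it is convex. Differentiating gives $\nabla f^\sigma(x)=\lambda\E(x-\bar w)$. This proves 1) and the first claim of 3).

Jensen's inequality and Lemma~\ref{lem:cluster} give $f^\sigma\le f+\nu$. For the other direction, bound each $f_i$ from below by a tangent plane at $x$. The coefficient of $\zeta_S$ in the exponent then has norm at most $\beta|S|$. By \eqref{MJ},
\[
f(x)-f^\sigma(x)\le\frac1{\beta n}\sum_S\frac{\beta^2|S|^2\sigma^2}{2a_S}=\frac{\beta\sigma^2}2\sum_{j=0}^J4^j\le\sigma M4^J\le\sigma\sqrt d.
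\]
This proves 2).

Under $\pi_x$, the variables of level $J$ are independent. By Fact 1, each has covariance at most $\sigma^2\I/a_S$. Hence the variance of $\lambda\bar w$ is at most $\lambda^2\sigma^2d4^J/n=d/(nM^24^J)$, which proves 3).

Finally, condition on all increments except $\zeta_S$, where $S$ has level $j$. Under $\pi_x$, the law of $\zeta_S$ is then $\N(0,\sigma^2\I/a_S)$ tilted by a $\beta|S|$-Lipschitz potential. By Fact 2, it can be coupled with that Gaussian at distance at most $\sigma M4^j\le\sigma\sqrt d$. So $\|\zeta_S\|_{L^p}\le C\sigma\sqrt{dp}$. Summing at most $J+1$ increments proves 4). \hfill$\blacksquare$

\subsection*{B. Proof of Lemma~\ref{lem:oracle}}
We need two further lemmas. The first is a version of the sampler of \cite{gopi}. We prove it because we need to control where it queries.

\begin{lem}\label{lem:leaf}
With $\mathcal O(M^2\ell^3)$ queries to the extended loss, agent $i$ can sample $\pi_{i,y}$ up to negligible TV error. Except with negligible probability, all query points are within $C\sigma\sqrt{d\ell}$ of $y$.
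\end{lem}
\begin{IEEEproof}
Put $U(z,\xi)=\beta F_i(y+\sigma z,\xi)$, which is convex and $M$-Lipschitz, and let $U(z)=\E U(z,\xi)$. The rescaled target is $\pi\propto\exp(-U(z)-\|z\|^2/2)$. Let $\theta=c/(M^2\ell)$. From a state $z$, draw $\mu\sim\N((1-\theta)z,\theta(1-\theta)\I)$. Then draw the next state from
\[
\pi^\mu(z)\propto\exp\big(-U(z)-\|z-\mu\|^2/(2\theta)\big).
\]
This is a Gibbs sampler that preserves $\pi$. By Fact 2, two copies can be coupled so that their distance shrinks by the factor $1-\theta$ in each step. Start from $\N(0,\I)$, which can be coupled with $\pi$ at distance at most $M$. After $\mathcal O(\ell/\theta)$ steps the distance is negligible, and after one more step so is the TV error. Each state is coupled within $2M\le2\sqrt d$ of a standard Gaussian. So all states and centers have norm $\mathcal O(\sqrt{d\ell})$, except with negligible probability.

To draw from $\pi^\mu$, propose $z\sim\N(\mu,\theta\I)$. Make a Poisson number of queries, with mean $2$. Each returns $\Delta=U(z,\xi)-U(z',\xi)$ for a fresh $\xi$ and a fresh $z'\sim\N(\mu,\theta\I)$. Let $\bar\Delta$ be $\Delta$ clipped to $[-1,1]$. Accept $z$ with probability equal to the product of the numbers $(1-\bar\Delta)/2$, and otherwise propose again. Given $z$, the acceptance probability is $\exp(-1-\E[\bar\Delta\mid z])\ge e^{-2}$. Hence $\mathcal O(\ell)$ queries suffice, and all of them are at points of norm $\mathcal O(\sqrt{d\ell})$, except with negligible probability.

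Relative to the proposal, the accepted point has density proportional to $e^{-\E[\bar\Delta\mid z]}$, while $\pi^\mu$ has density proportional to $e^{-\E[\Delta\mid z]}$. For fixed $\xi$, the variable $\Delta$ is a centered $\sqrt{2\theta}M$-Lipschitz function of a standard Gaussian. Thus $\Pr(|\Delta|>t)\le2e^{-t^2\ell/(4c)}$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\big|e^{-\E[\bar\Delta\mid z]}-e^{-\E[\Delta\mid z]}\big|\le\|e^{1+|\Delta|}\|_{L^2}\,\|\Delta-\bar\Delta\|_{L^2},
\]
which is negligible. Both normalizing constants are at least $1/e$, so the TV error is negligible. The total number of queries is $\mathcal O(\ell^2/\theta)$.
\end{IEEEproof}

\begin{lem}\label{lem:mix}
Run the sweeps of Algorithm~\ref{alg}, with exact updates and the same $x$, from two random initial states $w,w'$. Let $E_j(t)$ be the maximum of $\|w_S-w'_S\|_{L^p}$ over level $j$ after sweep $t$. There is a coupling under which, for all $p\ge1$,
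\[
E_j(t)\le2e^{-t/\Psi}\max_iE_i(0),\qquad\Psi=7(J+1)4^J.
\]
\end{lem}
\begin{IEEEproof}
Couple \eqref{leaf} by Fact 2, and use the same noise in \eqref{inner}. With $E_{J+1}=0$, an update replaces $E_0$ by at most $E_1$, and replaces $E_j$ by at most $(4E_{j-1}+E_{j+1})/5$ for $j\ge1$. Define $\psi_j=\sum_{i=j}^J5(i+1)4^i$, so that $\psi_{J+1}=0$. For $j\le J$ we have $\psi_J\le\psi_j\le\frac43\psi_J\le\Psi$. Direct substitution gives
\[
\psi_1\le\psi_0-1,\qquad(4\psi_{j-1}+\psi_{j+1})/5=\psi_j-4^j\quad(1\le j\le J).
\]
Let $B=e^{1/7}\max_iE_i(0)/\psi_J$. We show that $E_j(t)\le B\psi_je^{-t/\Psi}$, by induction on $t$ and then on $j$.

If $t<4^j$, level $j$ has not been updated, and the claim holds because $t/\Psi\le1/7$. Otherwise its last update was in a sweep $s\ge t-4^j+1$. At that moment the adjacent levels satisfied the bound for time $s-1$. Hence
\[
E_j(t)\le B(\psi_j-4^j)e^{-(s-1)/\Psi}\le B\psi_je^{-(s-1+4^j)/\Psi}\le B\psi_je^{-t/\Psi}.
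\]
The lemma follows because $\frac43e^{1/7}<2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:oracle}]
A run has $\mathcal O(\ell^24^J)$ sweeps. Level $0$ costs $\mathcal O(M^2\ell^3)$ iterations per sweep. Each level $j\ge1$ costs $\mathcal O(4^j\ell/\omega)$ iterations once in $4^j$ sweeps. By \eqref{MJ}, a run costs $\mathcal O(\ell^5M^24^J)$, and all runs together cost $\mathcal O(\ell^5\tau)$. The initial broadcast and the final sum add $\mathcal O(D\ell/\omega)$.

First suppose that all updates and transmissions are exact. Couple each run with a chain started from $\pi_x$, which remains stationary. Apply Lemma~\ref{lem:mix} and Lemma~\ref{lem:smooth}-4) with $p$ a large multiple of $\ell$. The final distance between the chains is negligible. Moreover, all states stay within $C\sigma\ell^{3/2}\sqrt d$ of $x$, except with negligible probability. Let $g$ be the average of $\lambda(x-\bar w)$ over the stationary chains. It has the stated mean and variance by Lemma~\ref{lem:smooth}-3). Adding $Z$ turns the negligible distance between the two averages into a negligible TV distance.

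Now couple the actual algorithm with the exact one, one draw at a time. While their draws agree and lie in the above range, all transmitted inputs have norm $e^{\mathcal O(\ell)}$, so all transmission errors are negligible in $L^2$. These errors, including those in the copies of $x$, affect only the centers in \eqref{leaf}, in \eqref{inner} and in the final Gaussian step. By Fact 2 and Lemma~\ref{lem:leaf}, each draw can therefore be coupled with the exact draw, except with negligible probability. With the same exception, every query is within $C\sigma\ell^{3/2}\sqrt d\le\eps\varrho$ of $x$. It then lies in $\Omega$, and no draw is abandoned. A union bound over the draws completes the proof.
\end{IEEEproof}

\subsection*{C. Proof of Lemma~\ref{lem:info}}
The argument is a higher-moment form of the van Trees inequality \cite{gill}. Fix the internal randomness, and let $q(Y\mid v)$ be the likelihood. Put $X=\ip vu$ and $d'=\dim E$. For fixed $Y$, the tangent field $u-Xv$ on the sphere has divergence $-(d'-1)X$. Apply the divergence theorem to the Lipschitz field $X^{p-1}q(Y\mid v)(u-Xv)$, and integrate over $Y$. This gives
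\[
(d'-1)\E X^p=(p-1)\E\big[X^{p-2}(1-X^2)\big]+\E\big[X^{p-1}\ip R{u-Xv}\big],\qquad R=d\sum_{s=1}^Q\chi_s\nabla h_s(v).
\]
Here $\nabla$ is the spherical gradient, set to zero where it does not exist. Given $v$, the sum $R$ is a martingale whose increments have $L^p$ norm at most $\Lambda\sqrt{dp}$. Burkholder's inequality in Hilbert space \cite{burkholder} bounds $\|R\|_{L^p}$ by $p-1$ times the $L^p$ norm of the square function. So $\|R\|_{L^p}\le p^{3/2}\Lambda\sqrt{dQ}$. H\"older's inequality now yields
\[
(d'-1)\|X\|_{L^p}^2\le p+\|X\|_{L^p}\|R\|_{L^p},
\]
and solving this inequality proves the lemma. \hfill$\blacksquare$

\subsection*{D. Proof of Lemma~\ref{lem:epoch}}
Put $\rho=96\eps$ and $\vartheta=C_1\sqrt{\ell/d}$, and define
\[
k_1=\Big\lfloor c_0\min\Big\{\frac1\rho,\sqrt{\frac L\rho}\Big\}\Big\rfloor,\qquad k_2=\Big\lfloor c_0\min\Big\{\frac1{\rho^2},\sqrt{\frac L\rho},\frac{(d/K)^{1/4}}{\rho\ell}\Big\}\Big\rfloor.
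\]
The constants are fixed in this order: $C_1$ large, $C_2$ (used below) larger, $c_0$ small, and $\eps_0$ small. Take $k=k_1$ if $k_2<1/\rho$, and $k=k_2$ otherwise. In both cases $k\ge4$ and $k\ge c(k_1+k_2)$, so $k$ is as large as claimed. Also $k\le d/2$.

We construct convex $12$-Lipschitz losses with $C\rho k^2$-smooth means, on which the error is at least $\rho$ except with negligible probability. Dividing these losses by $12$ proves the lemma.

Let $v_1,\dots,v_k$ be a uniformly random orthonormal system. Let $P_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$, and let $x^*=k^{-1/2}\sum_jv_j$. Suppose that, given $v_1,\dots,v_t$, a point $x$ is independent of the later vectors. Concentration on the sphere then gives, except with negligible probability,
\begin{equation}\label{sphere}
|\ip{v_j}x|\le\tfrac12\vartheta\|P_tx\|\qquad\text{for all }j>t.
\end{equation}

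\smallskip\noindent\textbf{Case 1: $k_2<1/\rho$.} We use a chain with flat regions, as in \cite{arjevani,ws}. Let $z_0=k^{-1/2}$ and $z_j=\ip{v_j}x$. Put $b=k^{-3/2}/2$ and $\phi(t)=t_+^2-(t-b)_+^2$. Half of the groups have the deterministic loss
\[
8\rho k^2\sum_{j\le k,\ j\text{ odd}}\phi(z_{j-1}-z_j-2\vartheta).
\]
The other half have the same sum over even $j$. These losses are convex, $8$-Lipschitz and $32\rho k^2$-smooth, and they vanish at $x^*$.

Consider a modified run that answers the queries of epoch $t$ using only the terms with $j\le t$. The queries of a group with the parity of $t$ then depend only on $v_1,\dots,v_t$, and its omitted terms involve only later vectors. The queries of the other groups depend only on $v_1,\dots,v_{t-1}$, and their omitted terms involve only $v_t,\dots,v_k$. By \eqref{sphere}, all omitted terms vanish at the query points, so the modified run is the true run.

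By \eqref{sphere} again, the output has $z_k\le\vartheta$. Since $k\le1/\rho$ and $d\ge\ell^3\eps^{-4}$, we have $3\vartheta\le b$. The mean of the $k$ arguments of $\phi$ at the output is thus at least $b$. By Jensen's inequality, the average loss is at least $4\rho k^3b^2=\rho$.

\smallskip\noindent\textbf{Case 2: $k=k_2\ge1/\rho$.} All groups have the same loss. Set
\[
\alpha=4\rho\sqrt k,\qquad\gamma=\frac\rho{2k},\qquad\kappa=C_2\ell^{3/2}\,\frac{1+\alpha\sqrt K}{\sqrt d}.
\]
Our assumptions give $\ell^{3/2}/\sqrt d\le\rho^2\le c_0/k$ and $\ell^2\sqrt{K/d}\le c_0^2/(\rho k)^2\le c_0^2$. It follows that
\begin{equation}\label{params}
\alpha\le1,\qquad\vartheta\le\kappa\le\frac12,\qquad\alpha\kappa+\vartheta\le\frac1{128k},\qquad\sqrt{k/d}\le\vartheta\sqrt k\le\frac\rho{20}.
\end{equation}

\emph{Step 1: the instance.} A sample $\xi$ consists of independent $\chi\sim\N(0,1/d)$ and $\eta_0,\dots,\eta_k\sim\N(0,\I/d)$, conditioned on $\max_j\|\eta_j\|\le2$. The excluded event has probability at most $(k+1)e^{-d/2}$, which is negligible. Define
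\[
g_j=\alpha v_j+P_{j-1}\eta_j,\qquad a_j(x)=4\rho-2j\gamma-\ip{g_j}x,\qquad A(x)=\max_p\Big\{\sum_{j=1}^kp_ja_j(x)-\frac\gamma2\|p\|^2\Big\},
\]
where $p$ ranges over the probability simplex. The maximizer is the projection of $(a_j/\gamma)_j$ onto the simplex. Consequently,
\begin{equation}\label{softmax}
\max_ja_j-\gamma/2\le A\le\max_ja_j,\qquad\text{and}\qquad p_j>0\ \Longrightarrow\ a_j>\max_ia_i-\gamma.
\end{equation}

The wall is built from the set
\[
\mathcal K=\Big\{(x,u,a)\in\R^{d+2}:\ \|x\|^2-\sum_{j=1}^k(\ip{v_j}x-\vartheta)_+^2+u^2+(2a-1)_+^2\le1\Big\}.
\]
This set is convex, because $t^2-(t-\vartheta)_+^2$ is convex. It contains the unit ball and is preserved by decreasing $a$. Its gauge is therefore convex, $1$-Lipschitz and nondecreasing in $a$. Let $\Gamma(x,a)$ be the gauge at $(x,\rho,a)$, and put
\[
G(x)=\Gamma(x,A(x)),\qquad F(x,\xi)=G(x)+\ip{\eta_0}x+\chi.
\]
Since $\|g_j\|\le3$, the loss $F(\cdot,\xi)$ is convex and $6$-Lipschitz. Its mean is $f=\E G$.

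The number $s=\Gamma(x,a)$ is the unique positive root of
\begin{equation}\label{root}
s^2=\rho^2+\|x\|^2-\sum_jb_j^2+e^2,\qquad b_j=(\ip{v_j}x-\vartheta s)_+,\quad e=(2a-s)_+.
\end{equation}
With $y=x-\sum_jb_jv_j$, the right side equals $\rho^2+\|y\|^2+2\vartheta s\sum_jb_j+e^2$. Hence
\begin{equation}\label{basic}
s\ge\max\{\rho,\|y\|,e,a\},\qquad\|y\|\ge\|P_kx\|,\qquad\Delta:=s-\vartheta\sum_jb_j+e\ge s/2.
\end{equation}
Since $\vartheta\sqrt k\le1$, the quantities $s,y,e,\Delta$ are $C$-Lipschitz in $(x,a)$.

\emph{Step 2: smoothness and optimality gap.} Implicit differentiation of \eqref{root} gives $\nabla\Gamma=(y,2e)/\Delta$. By \eqref{basic}, $\Gamma$ is $(C/\rho)$-smooth. For $u=x-x'$, let $B^2=\sum_j\ip{g_j}u^2$. Both $|A(x)-A(x')|$ and $|\ip{\nabla A}u|$ are at most $B$, and $\ip{\nabla A(x)-\nabla A(x')}u\le B^2/\gamma$. The chain rule gives
\[
\ip{\nabla G(x)-\nabla G(x')}u\le C(\|u\|+B)^2/\rho+B^2/\gamma.
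\]
Also $\E B^2\le C(\alpha^2+k/d)\|u\|^2\le C\alpha^2\|u\|^2$. So the convex function $f$ is smooth with constant $C(1/\rho+\alpha^2/\gamma)\le C\rho k^2$.

For $t\ge0$ we have $t^2-(t-\vartheta)_+^2\le2\vartheta t$, so the gauge at $(x^*,0,0)$ is at most $2\vartheta\sqrt k$. Moreover, $A(x^*)\le\max_j|\ip{P_{j-1}\eta_j}{x^*}|$, and this maximum has mean at most $\sqrt{2k/d}$. Subadditivity of the gauge and \eqref{params} give $f(x^*)\le1.2\rho$. On the other hand, if $\ip{v_k}x\le\vartheta$, then \eqref{basic} and \eqref{softmax} give
\begin{equation}\label{gap}
f(x)\ge\E a_k(x)-\gamma/2\ge3\rho-\vartheta-\gamma/2\ge f(x^*)+\rho.
\end{equation}

\emph{Step 3: later vectors are hidden.} Let $A_t,G_t,F_t$ be defined as above, using only the indices $j\le t$. Write $P=P_{t-1}$. We claim that $G(x)=G_t(x)$ whenever \eqref{sphere} holds and
\begin{equation}\label{good}
|\ip{v_t}x|\le\kappa\|Px\|,\qquad|\ip{P_{j-1}\eta_j}x|\le\vartheta\|Px\|\quad\text{for }j\ge t.
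\end{equation}
Let $s=G_t(x)$. By \eqref{basic} for $G_t$, we have $s\ge\|P_tx\|\ge\|Px\|/2$. So $b_j=0$ for $j>t$. By \eqref{params}, $|\ip{g_j}x|\le s/(64k)$ for all $j\ge t$.

If $s\le16\rho$, the last bound is at most $\gamma/2$. Then $a_j\le a_t-\gamma$ for $j>t$, and $A=A_t$ by \eqref{softmax}. If $s>16\rho$ and $A\ne A_t$, then $p_j>0$ for some $j>t$. In that case
\[
A_t\le A\le a_j+\gamma\le4\rho+s/64\le s/2.
\]
In all cases $(2A-s)_+=(2A_t-s)_+$. Thus $s$ also solves the equation \eqref{root} that defines $G(x)$, which proves the claim.

\emph{Step 4: a group learns little about the current vector.} Consider a modified run that answers every query of epoch $t$ with $F_t$, using unconditioned Gaussian samples. Condition on $v_1,\dots,v_{t-1}$, on the randomness of the method and on the earlier epochs. Then $v=v_t$ is uniform on the unit sphere of the range of $P$.

Fix a group and one of its queries $(x,x')$. We may assume that $x\ne x'$, since a distinct second point only adds information. Let $\Pi$ be the projection onto the span of $Px$ and $Px'$. We simulate the answer with at most four measurements of the kind in Lemma~\ref{lem:info}.

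First draw $\eta_1,\dots,\eta_{t-1}$, and measure the coordinates of $\Pi g_t$ in an orthonormal basis of the range of $\Pi$. These measurements are $\alpha$-Lipschitz in $v$. They determine $A_t$ on the segment $[x,x']$. If $A_t$ is not $3$-Lipschitz there, stop the simulation; this has negligible probability.

Now hold $A_t$ fixed. For $z\in[x,x']$, the value $G_t(z)$ depends on $v$ only through $w=\Pi v$. Call it $G(z,w)$. It is defined for every $w$ in the range of $\Pi$ with $\|w\|\le\kappa$, since each such $w$ is the projection of a unit vector in the range of $P$. Differentiating \eqref{root} gives
\[
\nabla_wG(z,w)=-\frac{b_t\,Pz}\Delta,\qquad b_t=(\ip wz-\vartheta s)_+.
\]
Here $\|Pz\|\le2s\le4\Delta$ and $b_t\le\kappa\|Pz\|$. Along the segment, $Pz$ and $\Delta$ are $C$-Lipschitz, and $b_t$ is $C\kappa$-Lipschitz because $\vartheta\le\kappa$. By the quotient rule, $\nabla_wG$ is $C\kappa$-Lipschitz in $z$. Its norm is at most $4\kappa$. Hence both
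\[
G(x,w)\qquad\text{and}\qquad\frac{G(x,w)-G(x',w)}{\|x-x'\|}
\]
are $C\kappa$-Lipschitz in $w$.

The answer to the query is equivalent to this pair plus the noise $(\ip{\eta_0}x+\chi,\ip{\eta_0}u)$, where $u=(x-x')/\|x-x'\|$. The noise has covariance $\Sigma/d$, where $\Sigma$ is known, $\det\Sigma\ge1$ and $\operatorname{tr}\Sigma\le3$. So $\Sigma\succeq\I/3$. Multiplying by $\Sigma^{-1/2}$ gives two measurements with independent $\N(0,1/d)$ noise and $C\kappa$-Lipschitz means. To define them for every $v$, replace $\Pi v$ by its projection onto the ball of radius $\kappa$.

The simulation of the whole epoch uses at most $4K$ measurements, with $\Lambda=C(\alpha+\kappa)$. Unless it stops, it produces the queries of the modified run up to and including the first one with $\|\Pi v\|>\kappa$. Apply Lemma~\ref{lem:info} and Markov's inequality to the basis vectors of every query, with $p$ an even integer of order $\ell$. Except with negligible probability, every query has
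\[
\|\Pi v\|\le C\ell^{3/2}\,\frac{1+(\alpha+\kappa)\sqrt K}{\sqrt d}\le\Big(\frac C{C_2}+Cc_0^2\Big)\kappa\le\kappa,
\]
where $C$ does not depend on $C_2$ or $c_0$. So the first condition in \eqref{good} holds at all query points of the modified run.

\emph{Step 5: conclusion.} In the modified run, the queries of epoch $t$ are independent of the later vectors given $v_1,\dots,v_t$, so \eqref{sphere} applies. The second condition in \eqref{good} is a Gaussian tail bound, because the samples are fresh. Take a union bound over the at most $mKk$ queries. Except with negligible probability, all these conditions hold and all samples satisfy $\max_j\|\eta_j\|\le2$. Couple each conditioned sample with the unconditioned one so that they agree in the latter event. By Step 3 and induction over the queries, the modified run then equals the true run.

The modified run has fewer than $k$ epochs, so its output is independent of $v_k$ given $v_1,\dots,v_{k-1}$. By \eqref{sphere} and \eqref{gap}, its error is at least $\rho$, except with negligible probability. \hfill$\blacksquare$

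\end{document}
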